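# Syntactic construction of short GR(1) contracts for synchronous systems with full information and default moves

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how long an assume-guarantee contract has to be, compared with the formulae that describe the system. We consider $n$ agents that play a turn-based game with full information, over $m$ Boolean variables, with $k$ recurrence goals. The description has size $s$. It is assumed to mark one default move at each state, and the states that offer a choice. Existing complete constructions compute fixpoints over the state space, and their output can be exponential in $s$.

We show that one fixed template, filled in polynomial time, gives a GR(1) contract of size $O(s+m^2+n)$. The contract is equivalent to the goals and has no circular assumptions. Each agent can realize its part alone, from every cooperatively winning state. The contract uses history variables, but no new outputs. The main observation is that one stored move suffices to identify an agent that deviated from a plan, even if the plan is PSPACE-hard to compute.

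If no move leaves the cooperative winning set, then we obtain two contracts of size $O(ns)$ that remain realizable after any finite history in that set. One is in GR(1), with $O(n(m+\log k))$ history bits. The other is in linear temporal logic, with no auxiliary variables. We also prove that GR(1) templates of subexponential size need $\Omega(m)$ history bits, and that templates for controllers need exponential size.

**Contents.** 1 Introduction · 2 Construction of contracts · 3 Plans and deviations · 4 Proposed approach · 5 Preliminaries · 6 Identification of a deviating player · 7 Construction of GR(1) contracts · 8 Contracts without history variables

## 1 Introduction

When a system is built from modules, each module can be assigned to a different designer. The designers need not talk to each other, provided that each receives a suitable specification. Each specification should be implementable on its own, and any implementations should together achieve the goals of the system. Such a collection of specifications is called a *contract*.

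One reason for handing out specifications is that they should be easier to write than implementations. A short formula can ask that a puzzle be solved, even if every program that solves it in real time is enormous. It is not clear that this advantage survives decomposition. Suppose that two modules take turns at the puzzle, and never solve it. Then at least one of them has violated its specification, so the contract has to tell which. It seems that the contract must know the correct moves, and so contain most of an implementation.

The algorithms that construct contracts agree with this impression. They first solve the problem over the whole state space, and then read the contract off the solution.

In this work, we ask whether this is necessary. *Does a system with a short description have a short contract, and can the contract be written without solving the system?* We answer both parts affirmatively, for turn-based systems with full information and recurrence goals, whose description singles out a default move at each state. The default can be any legal move, however unhelpful.

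## 2 Construction of contracts

Chatterjee, Henzinger and Jobstmann [4] computed assumptions that make a specification realizable, as sets of forbidden and fair edges in a game graph. Filippidis and Murray [1] considered several agents, and the fragment GR(1) [3] of linear temporal logic (LTL). They restrict the game to its cooperative winning set, and cover this set by a stack of nested games, using attractors and traps. They later extended the method to hide variables [2]. We use their model.

Anand, Mallik, Nayak and Schmuck [5] computed assumptions that exclude no successful behavior. Anand, Nayak and Schmuck [6] used these to split two parity objectives into independently realizable specifications, whose conjunction is equivalent to the objectives. Our notion of contract is theirs, with history variables [13] allowed. In all these works, the bounds on time and output are in terms of the number of states, which can be exponential in the description.

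Other methods search over syntactic patterns [7]. They produce short formulae, but can fail when a contract exists. In [1, Sec. 4], this is presented as a trade-off between syntactic methods, which are incomplete, and semantic ones, whose output is opaque. That discussion is the origin of our question.

Recent work computes composition and quotient of given GR(1) contracts [8]. The conventions of [9] are fixed before the graph is known, as our templates are. They restrict policies under a random scheduler, and ensure the goals almost surely. We know of no earlier complete construction of contracts whose size is polynomial in the symbolic description, and that adds no outputs to the modules.

## 3 Plans and deviations

A contract assigns each failed play to some player. Blame functions have been studied for randomized plans [10] and under imperfect monitoring [11]. There, the observer lacks information about the players' choices. Our observer sees every move. However, it cannot evaluate the moves as fast as they occur, and cannot store them all.

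Bäckström and Jonsson [12] showed that succinct planning problems need not have compact plans with efficient access, under complexity assumptions. The idea of running a slow computation alongside an execution also appears in their work, for reversible problems.

We use several other known ideas. The space-bounded algorithms are those of Savitch [14], and of Immerman and Szelepcsényi [15, 16]. A weak referee helped by powerful players is the subject of [18]. Ordinary actions that carry a message form a covert channel [19]. The description of computations in LTL is due to Sistla and Clarke [17].

## 4 Proposed approach

There are two easy ways to avoid the question. If modules may be given new outputs, then one player can announce every move, and the others can promise to follow. If formulae may quantify over all edges, then each player can promise strong fairness on its edges. The first changes the interfaces. The second abbreviates exponentially many Streett pairs. We allow neither.

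Instead, we give the players a deadline for each goal. A well-behaved player keeps the deadline attainable. If someone else makes it unattainable, then the player *falls silent*, by taking only default moves. The contract remembers the last move that was not a default. When the deadline passes, this move determines a player that was not well-behaved (Section 6). Finding that player can take exponentially many steps. The delay is harmless, because the specifications are liveness properties.

The table lists the three constructions. A game is *closed* if no move leaves the cooperative winning set. A contract is *recoverable* if it remains realizable after any finite history in that set. All three constructions need the default predicate. The last two also need the predicate that detects a choice.

| | Games | Logic | Size | History bits | Recoverable |
|---|---|---|---|---|---|
| Theorem 1 | all | GR(1) | $O(s+m^2+n)$ | $O(m^2+\log k)$ | not in general |
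| Theorem 2 | closed | GR(1) | $O(ns)$ | $O(n(m+\log k))$ | yes |
| Theorem 3 | closed | LTL | $O(ns)$ | none | yes |

Sections 7.3 and 8.3 contain lower bounds. They show that no small template can compute the moves themselves, that a linear number of history bits is needed by small GR(1) templates, and that the hypotheses of Theorem 3 are needed under standard complexity assumptions.

These results concern writing a contract. They do not make the later synthesis of modules cheaper. The contracts are short, but they contain the step function of a machine, so we do not claim that they are easy to read. We leave open whether the default predicate can be dropped when history variables are allowed.

## 5 Preliminaries

### 5.1 Turn-based synchronous games

A *node* is an assignment to $m$ Boolean variables, which include the bits of a turn variable $i\in\{0,\dots,n-1\}$. Player $i(x)$ moves at node $x$. A circuit $\rho(x,x')$ defines the edges, and every node has a successor. A *play* is an infinite path. As in [1], the players move in cyclic order and write their own variables. Our constructions do not use these two restrictions, and our counterexamples respect them.

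The goals of all players are listed as circuits $G_0,\dots,G_{k-1}$ over nodes. Let
$$\Phi\triangleq\bigwedge_{r<k}\Box\Diamond G_r .$$
The *cooperative winning set* $C$ contains the nodes from which some play satisfies $\Phi$. Any node that can reach $C$ is in $C$.

**Definition 1 (Description).** A description of a game consists of the circuits $\rho, G_0,\dots,G_{k-1}$, and two more:

- $\mathit{dflt}(x,x')$ holds for exactly one successor $x'$ of each node $x$;
- $\mathit{choice}(x)$ holds if and only if $x$ has at least two successors.

Its size $s$ is the total number of gates, plus $m+k$.

One can always take
$$\mathit{dflt}(x,x')\triangleq\neg\exists y.\;y<x'\wedge\rho(x,y),\qquad \mathit{choice}(x)\triangleq\exists y,y'.\;y\ne y'\wedge\rho(x,y)\wedge\rho(x,y').$$
If the actions are given as guarded assignments, in disjunctive normal form, or as binary decision diagrams, then these predicates can be evaluated in polynomial time. In these cases, circuits for them can be constructed in polynomial time.

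**Definition 2 (Closed game).** A game is *closed* if no edge leaves $C$.

This is machine closure [13] for the initial condition $C$. It is the situation reached in [1] after the step of property closure. We will use the following observation.

> $(\ast)$ In a closed game, a play from $C$ that visits choice nodes finitely often satisfies $\Phi$.

Indeed, some suffix of such a play is the only play from a node in $C$.

### 5.2 Contracts

A *history variable* has an initial value computed by a circuit from the first node. Its next value is computed by a circuit from the current history variables and the current move $(x,x')$. No player chooses its value, so each module can maintain a private copy.

**Definition 3 (Contract).** A *contract* is a tuple of LTL formulae $\varphi_0,\dots,\varphi_{n-1}$, over the variables of the game and any history variables, such that:

1. a play satisfies $\bigwedge_j\varphi_j$ if and only if it satisfies $\Phi$;
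2. from every node in $C$, player $j$ has a strategy that ensures $\varphi_j$, however the other players move.

It is *recoverable* if player $j$ also has such a strategy after every finite path in $C$. It is in GR(1) if each $\varphi_j$ has the form $\bigwedge_l\Box\Diamond A_l\rightarrow\bigwedge_l\Box\Diamond R_l$, with predicates $A_l,R_l$.

Formulae are interpreted over plays, so the transition relations are implicit. The *size* of a contract counts gates and temporal operators, including the circuits of the history variables. Shared subformulae are counted once. A *template* is written once for given $n,m,k$, with the circuits of Definition 1 appearing as uninterpreted gates.

**Definition 4 (Chain).** A *chain* is a sequence of formulae $F_0,\dots,F_n$ such that $F_0$ is equivalent to $\Phi$, each $F_j$ implies $F_{j+1}$, and $F_n$ holds on every play from $C$. Its specifications are
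$$\varphi_j\triangleq(F_{j+1}\rightarrow F_j)\quad(j<n-1),\qquad\varphi_{n-1}\triangleq F_{n-1}.$$

The conjunction of these specifications is equivalent to $F_0$. So a chain gives a contract if each player $j$ can ensure $F_{j+1}\rightarrow F_j$ from every node in $C$. There is no circularity: the players above $j$ can then enforce the assumption $F_{j+1}$ without help from player $j$.

### 5.3 Space-bounded machines

Our machines are Turing machines that evaluate $\rho$, $\mathit{dflt}$ and $G_r$ on arguments written in fixed tape cells. Their purpose is to decide whether a given node, or goal, is reachable from $x$ in fewer than $\tau\le 2^m$ steps. We use two known results.

- A deterministic machine decides this in space $O(m^2+\log k)$ [14].
- A *strong* machine decides it in space $O(m+\log k)$ [15, 16]. This is a nondeterministic machine whose runs all halt. Each run either reports failure or gives the correct answer, and at least one run does not fail.

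A machine with $w$ cells has configurations $q$ of $O(w)$ bits, with the head positions marked on the tape. Its step function $\delta(q,g)$, where $g$ is a nondeterministic bit, has a circuit of size $O(w+s)$. The circuit has constantly many gates per cell, one copy of each circuit of the game, and a multiplexer for the goals. Each bit of an initial configuration is a constant or an input bit. Initial configurations are not halting, and $\delta$ leaves halting configurations unchanged.

## 6 Identification of a deviating player

### 6.1 Deadlines

Let $N\triangleq2^m$. A *timed node* is a triple $z=(x,r,\tau)$, where $r<k$ is the pursued goal and $0\le\tau\le N$ is the time left. If $\tau>0$, then a move from $x$ to $x'$ leads to
$$z\cdot x'\triangleq\begin{cases}(x',\,(r+1)\bmod k,\,N)&\text{if }G_r(x),\\(x',\,r,\,\tau-1)&\text{otherwise.}\end{cases}$$

**Definition 5 (Viability).** The timed node $(x,r,\tau)$ is *viable* if $G_r\cap C$ is reachable from $x$ in fewer than $\tau$ steps.

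**Proposition 1.** *The timed node $(x,r,N)$ is viable if and only if $x\in C$. No timed node with $\tau=0$ is viable. Every viable timed node has a viable successor.*

*Proof.* Viability implies $x\in C$. If $x\in C$, then $G_r\cap C$ is reachable, and a shortest path has fewer than $N$ edges. The second claim is immediate. For the third, if $G_r(x)$ holds, then move to any successor in $C$. Otherwise, take the first edge of a shortest path to $G_r\cap C$. ∎

**Definition 6 (Obedience).** A player *obeys* along a path of timed nodes if each of its moves from a viable timed node leads to a viable one, and each of its other moves is the default.

By Proposition 1, each player can obey, whatever the others do.

### 6.2 The last non-default move

The *record* of a path $z_0\dots z_T$ is the pair $(z_t,p)$, where $z_{t-1}\to z_t$ is the last move that is not a default, and $p$ is the player that made it. If all moves are defaults, then the record is $(z_0,0)$.

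**Algorithm 1.** Identification of a player from a record.

```
1  procedure Judge(z, p)
2      while z is viable
3          p ← the player that moves at z
4          z ← z · (default successor of the node in z)
5      return p
```

**Lemma 1.** *Assume that $z_0$ is viable and $z_T$ is not. Then Judge terminates on the record of $z_0\dots z_T$, and returns a player that does not obey along this path.*

*Proof.* Let $(z_t,p)$ be the record.

Suppose that $z_t$ is not viable. Then $t>0$, and Judge returns $p$. If $z_{t-1}$ is viable, then $p$ moved from a viable timed node to one that is not. Otherwise, $p$ made a non-default move from a timed node that is not viable. In both cases, $p$ does not obey.

Suppose that $z_t$ is viable. All later moves are defaults, so the loop retraces $z_t,z_{t+1},\dots$. It stops at the first of these that is not viable, which exists because $z_T$ is not viable. It returns the player that moved there from a viable timed node. That player does not obey. ∎

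The returned player need not be the first one to deviate. The record may retain nothing about the first deviation. What matters is that an obedient player is never named, even if all the others collude.

## 7 Construction of GR(1) contracts

The history variables are $r$, $\tau$, a record $(z^\ast,p)$, a verdict $v\in\{0,\dots,n\}$, and one or more machine configurations. The value $v=n$ means that nobody is named. At the first node $x$, they are initialized by
$$r=0,\qquad\tau=N,\qquad(z^\ast,p)=((x,0,N),0),\qquad v=n,$$
with all configuration bits zero. They are updated by Algorithm 2. The algorithm has no loops, and has two versions of the procedure Trial.

**Algorithm 2.** Update of the history variables on the move $(x,x')$.

```
 1  procedure Update(x, x')
 2      hit ← G_r(x)
 3      if hit: r ← (r + 1) mod k
 4      if τ > 0:
 5          v ← n
 6          τ ← N if hit, else τ − 1
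 7          if not dflt(x, x'): (z*, p) ← ((x', r, τ), i(x))
 8          if τ = 0: set each configuration to the initial one on (z*, p)
 9      else: Trial(x, x')

10  procedure Trial(x, x')                  ▷ version A, configuration q
11      if q is halting: v ← output of q
12      else: q ← δ(q, 0)

13  procedure Trial(x, x')                  ▷ version B, configurations q_0, …, q_{n−1}
14      if choice(x):
15          j ← i(x);  q_j ← δ(q_j, dflt(x, x'))
16          if q_j is halting:
17              v ← j if q_j reports failure, else output of q_j
18              τ ← N;  (z*, p) ← ((x', r, N), 0)
```

Both versions use the formulae
$$F_j\triangleq\Box\Diamond\big(G_r(x)\vee v<j\big),\qquad 0\le j\le n,\tag{1}$$
in which $r$ is the history variable. This variable advances exactly when its goal is visited (L2–3), so $F_0$ is equivalent to $\Phi$. Clearly, $F_j$ implies $F_{j+1}$. Moreover,
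$$\text{if }v=j\text{ holds finitely often, then }F_{j+1}\rightarrow F_j\text{ holds.}\tag{2}$$

### 7.1 Arbitrary games

A node is in $C$ if and only if it can reach a node $y$ such that, for each $r$, some closed walk of positive length through $y$ meets $G_r$. So viability can be decided by enumerating nodes and goals, and testing reachability. The default successor can be found by enumeration. Therefore, a deterministic machine computes Judge in space $O(m^2+\log k)$. Version A runs this machine, one step per move.

**Proposition 2.** *With version A, every play from $C$ satisfies $F_n$. If player $j$ obeys while $\tau>0$, then $v=j$ never holds on such a play.*

*Proof.* If $\tau$ never becomes $0$, then it is reset infinitely often. So $F_0$ holds, and $v=n$ throughout. Otherwise, consider the path of timed nodes until $\tau=0$. By Proposition 1, it starts at a viable timed node, and ends at one that is not viable. By L7, its record is $(z^\ast,p)$. By Lemma 1, the machine halts, and from then on $v$ names a player that did not obey. ∎

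By Proposition 2 and (2), the formulae (1) form a chain that gives a contract. The update circuit has size $O(s+m^2)$, and all the comparisons $v<j$ together need $O(n)$ gates. This establishes the first result.

**Theorem 1.** *From a description of a game as in Definition 1, a template gives, in time polynomial in $n$ and $s$, a GR(1) contract of size $O(s+m^2+n)$ with $O(m^2+\log k)$ history bits. Each player has one recurrence guarantee and at most one recurrence assumption, and the assumptions are not circular. The circuit $\mathit{choice}$ is not used.*

The construction does not compute even the cooperative winning set. The corresponding statement for controllers would imply $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. To see this, store a quantified Boolean formula in the node, let the first move guess its truth value, and let forced moves check the guess.

### 7.2 The role of machine closure

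In version A, the verdict is permanent, so a player can lose the ability to meet its specification after one mistake. In addition, the history variables can enlarge the state space superpolynomially. In a closed game, no mistake is fatal, and this lets us remove both drawbacks, the second for a fixed number of players.

The players can now spend moves on helping the judge. At a choice node, a player can take or avoid the default, and thus supply one nondeterministic bit.

Assume that the game is closed. For $x\in C$, viability means just that $G_r$ is reachable in fewer than $\tau$ steps. Run Judge with the strong machine for these tests, and report failure if any test fails. On the records of Lemma 1, this is a strong machine for Judge, in space $O(m+\log k)$.

Version B keeps one copy of this machine for each player, so no player can spoil the computation of another. A *round* begins at the start of the play, or after L18, and lasts until the next execution of L18, if there is one.

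**Proposition 3 (Invariant).** *In a closed game, after any finite path in $C$, player $j$ has a strategy under which $v=j$ holds finitely often.*

*Proof.* Player $j$ moves arbitrarily until the current round ends. In each later round, it obeys while $\tau>0$. The round begins in $C$ with $\tau=N$, so Lemma 1 applies if $\tau$ becomes $0$. The value of Judge is then different from $j$.

Next, player $j$ selects a run of the strong machine that does not fail, and supplies the bits of this run at its choice nodes. Only player $j$ affects $q_j$, so $q_j$ does not fail. If the round ends with a failure, then $v$ names another player. If it ends with an output, from any copy, then that output is the value of Judge.

So no later round ends with $v=j$. By L5, each verdict lasts for one step. ∎

**Proposition 4 (Progress).** *With version B, in a closed game, every play from $C$ satisfies $F_n$.*

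*Proof.* Suppose not. Then, from some time on, the pursued goal is not visited and L18 is not executed. So $\tau$ eventually remains $0$. Each visit to a choice node then advances one of the $n$ copies, and no copy halts. All runs of the machine are finite, so choice nodes are visited finitely often. By $(\ast)$, the play satisfies $\Phi$, and thus $F_n$, a contradiction. ∎

Each copy needs $O(m+\log k)$ bits and $O(s)$ gates. Together with (2), the two propositions give the second result.

**Theorem 2.** *From a description of a closed game as in Definition 1, a template gives, in time polynomial in $n$ and $s$, a recoverable GR(1) contract of size $O(ns)$ with $O(n(m+\log k))$ history bits. Each player has one recurrence guarantee and at most one recurrence assumption, and the assumptions are not circular.*

For fixed $n$, the contract has linear size, and GR(1) synthesis of each module takes time polynomial in $2^m$ and $s$.

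### 7.3 Nonexistence of simpler constructions

The examples in this section are closed games with two players and one goal. Player $j$ owns a variable $y_j$ of $u$ bits. A node is written $(y_0,y_1,i)$, so $m=2u+1$. To *pass* is to leave one's variable unchanged.

We first show that recurrence formulae over nodes, the building blocks of [1], cannot give short contracts by Boolean combination alone. The argument uses an alternating chain of loops, as in [20].

Let $L\triangleq2^{u+1}-2$. For $0\le t\le L$, define the nodes
$$U_t\triangleq(\lceil t/2\rceil,\lfloor t/2\rfloor,\;t\bmod2),\qquad D_t\triangleq(\lceil t/2\rceil,\lfloor t/2\rfloor,\;(t+1)\bmod2).$$
The *staircase* has the edges $U_t\to U_{t+1}$ and $D_{t+1}\to D_t$ for $t<L$, the pass $U_L\to D_L$, and all passes $D_t\to U_t$. At other nodes, the players can only pass. The goal is $\{D_0\}$. The game is closed, and has a description of size $O(m)$.

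**Proposition 5 (Nonexistence of short contracts over nodes).**

ASSUME: A contract for the staircase has no history variables, and $\varphi_0,\varphi_1$ are Boolean combinations of formulae $\Box\Diamond P$, with $P$ a set of nodes.

PROVE: At least $L-1$ different sets $P$ occur in $\varphi_0$.

⟨1⟩1. Let $\Lambda_t\triangleq\{U_l,D_l\mid l\ge t\}$. For $1\le t\le L$, a play that visits exactly $\Lambda_t$ infinitely often violates $\varphi_j$ and satisfies $\varphi_{1-j}$, where $j=i(D_t)$.

*Proof.* The truth of both formulae depends only on the set of nodes visited infinitely often. Use downward induction on $t$. Start at $D_L$. Let player $j$ pass at $D_t$, and descend at its nodes $D_l$ with $l>t$. Let player $1-j$ ensure $\varphi_{1-j}$. The set visited infinitely often is either $\Lambda_t$, or some $\Lambda_l$ with $l>t$ and $i(D_l)=1-j$. The induction hypothesis excludes the latter. So $\Lambda_t$ satisfies $\varphi_{1-j}$. It misses the goal, so it violates $\varphi_j$.

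⟨1⟩2. Q.E.D.

*Proof.* By ⟨1⟩1, the truth of $\varphi_0$ changes at each inclusion in $\Lambda_L\subset\dots\subset\Lambda_1$. So each inclusion meets a set $P$ that was not met before. ∎

It is instructive to run Algorithm 2 on the staircase, with descent as the default. Default moves preserve viability. So, if time runs out, the record holds a timed node that is not viable, and Judge names the last player that declined to descend. For this particular game, remembering that player would be enough. The next result shows that a small template cannot remember so little.

**Proposition 6 (Nonexistence of templates with few history bits).**

ASSUME: A GR(1) template for $n=2$, $k=1$, $m=2u+1$ has size $S$ and $H$ history bits, and gives a contract for every closed game.

PROVE: $6\cdot2^HS^2\ge2^u-1$. In particular, $S=2^{o(m)}$ implies $H\ge(1/2-o(1))\,m$.

⟨1⟩1. DEFINE: Let $M\triangleq2^u-1$. In its turn, a player must replace the value $0$ by any nonzero value, and a nonzero value by $0$. Plays from $o\triangleq(0,0,0)$ consist of *laps*
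$$o\to(a,0,1)\to(a,b,0)\to(0,b,1)\to o,\qquad1\le a,b\le M.$$
The game $\Gamma_{a,b}$ has the goal $\{(a,b,0)\}$. It is closed, with $o\in C$. The game $\Gamma_\emptyset$ has an empty goal. All these games share $\rho$, $\mathit{dflt}$ and $\mathit{choice}$.

⟨1⟩2. Fill the template with $\Gamma_\emptyset$. From $o$, either player 1 can ensure $\varphi_1$, or player 0 can ensure $\neg\varphi_1$. The winner has a strategy $\sigma$ that depends only on the node, the history variables, and a counter with at most $S$ values.

*Proof.* The game is determined. With a counter that cycles through the guarantees, $\varphi_1$ becomes a Rabin condition. With a counter that cycles through the assumptions, so does $\neg\varphi_1$. A player that wins a Rabin condition has a memoryless winning strategy [21].

⟨1⟩3. If $6\cdot2^HS^2<M$, then some node $(a,b,0)$ with $a,b\ge1$ is neither visited, nor given to a goal gate, on any play from $o$ that follows $\sigma$.

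*Proof.* A lap, with all its gate evaluations, is determined by the history variables and the counter at $o$, and one choice of the opponent. So there are at most $2^HSM$ possibilities. Each visits one such node, and evaluates at most $4S$ goal gates. Initialization evaluates at most $S$ more. The total is at most $6\cdot2^HS^2M<M^2$.

⟨1⟩4. Q.E.D.

*Proof.* Suppose that the inequality fails, and fill the template with $\Gamma_{a,b}$, for the node in ⟨1⟩3. On plays that follow $\sigma$, all gates keep their values, and the goal is never visited. If $\sigma$ belongs to player 0, then player 1 cannot ensure $\varphi_1$. If $\sigma$ belongs to player 1, then playing it against a strategy that ensures $\varphi_0$ yields $\varphi_0\wedge\varphi_1\wedge\neg\Phi$. Both cases contradict Definition 3. ∎

So, for two players and one goal, the number of history bits in Theorem 2 is optimal up to a constant factor, among templates of subexponential size.

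One may suspect that, in a closed game, a small circuit could simply take its time and compute the moves. The following result excludes this for templates. A *controller template* of size $S$ is a circuit with at most $S$ gates, including uninterpreted ones, and at most $S$ memory bits. It maps the node and the memory to a successor and a new memory, on behalf of all players.

**Proposition 7 (Nonexistence of small controller templates).**

ASSUME: A controller template of size $S$, for $n=2$, $k=1$, $m=2u+1$, reaches the goal from every node in $C$, in every closed game.

PROVE: $S+1\ge2^u/22$.

⟨1⟩1. DEFINE: Let $M\triangleq2^u$, and let $f$ map $\{0,\dots,M-1\}$ to itself. Player 1 can write any value. Player 0 must increment $y_0$ modulo $M$ if $f(y_0)=y_1$, and otherwise set it to $0$. The goal is $\{(M-1,f(M-1),0)\}$. All nodes are in $C$. Take writing $0$ as the default of player 1. Each predicate of the game can then be evaluated with at most one test of the form "$f(a)=b$?".

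⟨1⟩2. $M^M\le2^S\cdot M\cdot\binom{2M(S+1)}{M}$.

*Proof.* Run the controller from $(0,0,0)$ until it reaches the goal. The last $2M-1$ nodes begin with $(0,f(0),0)$, and include every $(a,f(a),0)$. For each of these nodes in order, list the test $f(y_0)=y_1$, followed by the tests made by the controller's gates. The list has at most $2M(S+1)$ entries. For each $a$, mark the first test about $f(a)$ that succeeds.

This segment can be replayed from its initial memory, the value $f(0)$, and the $M$ marked positions. Indeed, a test succeeds exactly when it is marked, or repeats an earlier marked test. The replay reveals $f$, so different functions yield different data.

⟨1⟩3. Q.E.D.

*Proof.* We can assume $S\le M$. Use $\binom TM\le(eT/M)^M$ and take $M$-th roots in ⟨1⟩2. This gives $M\le8e(S+1)<22(S+1)$. ∎

## 8 Contracts without history variables

In full LTL, the judge needs no memory of its own. A player can spell out an entire computation with its choices, and a formula can check it. In Sections 8.1 and 8.2, the game is closed, and plays start in $C$.

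### 8.1 Exposing a move

Let $d_r(x)$ be the distance from $x$ to $G_r$. An edge $(x,x')$ is an *$r$-detour* if $x\notin G_r$ and $d_r(x')\ge d_r(x)$. Every node in $C$ has an edge that is not an $r$-detour, so detours start at choice nodes. A play that eventually avoids $G_r$ contains infinitely many $r$-detours.

By Section 5.3, some nondeterministic machine has an accepting run on $(r,x,x')$ exactly when this edge is an $r$-detour. Its configurations have $w=O(m+\log k)$ bits. Encode a configuration $q$ as the *block*
$$1\,1\,0\;q[1]\,0\;q[2]\,0\cdots q[w]\,0,$$
of length $\lambda=2w+3$. The word $11$ can start only at the first position of a block. A *certificate* is the concatenation of the blocks of an accepting run.

**Definition 7 (Exposure).** In a play $x_0x_1\dots$, the *message* of player $\ell$ after time $t$ is the sequence of bits $\mathit{dflt}(x_{t'},x_{t'+1})$, over the times $t'>t$ at which $\ell$ moves from a choice node. The move at time $t$ is *$r$-exposed* if some player's message after $t$ begins with a certificate for $(r,x_t,x_{t+1})$.

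Only $r$-detours can be $r$-exposed. An exposure is visible in a finite prefix of the play.

**Proposition 8.** *There are LTL formulae $E_0,\dots,E_{k-1}$ over the variables of the game, of total size $O(ns)$, such that $E_r$ holds exactly at the $r$-exposed moves.*

*Proof.* Fix a player $\ell$, and let
$$c_\ell\triangleq\mathit{choice}\wedge(i=\ell),\qquad\bigcirc_\ell\,\psi\triangleq\bigcirc\big(\neg c_\ell\;\mathcal U\;(c_\ell\wedge\psi)\big).$$
The formula $\bigcirc_\ell^h\top$ says that the message has an $h$-th bit, and $\bigcirc_\ell^h\,\mathit{dflt}(x,\bigcirc x)$ says that this bit is $1$.

Boolean combinations of these, for $h\le2\lambda$, give formulae $B$ and $B'$. The first says that bits $1,\dots,\lambda$ exist and form a block. The second says the same of bits $\lambda+1,\dots,2\lambda$. Let $Q$ and $Q'$ be the vectors of formulae for the configurations in these two blocks. Define
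$$E_{\ell,r}\triangleq B\wedge\big(Q=\mathit{init}(r,x,\bigcirc x)\big)\wedge\Big(\big(B\rightarrow(B'\wedge\textstyle\bigvee_{g}Q'=\delta(Q,g))\big)\;\mathcal U\;\big(B\wedge\mathit{accepting}(Q)\big)\Big).$$

As time advances, the message loses its bits one at a time. If it begins with a certificate, then within that certificate $B$ holds exactly at the block boundaries. So $E_{\ell,r}$ holds.

Conversely, suppose that $E_{\ell,r}$ holds. The first block is the initial configuration. By induction, each block that starts before the until is fulfilled is followed by the block of a successor configuration. The until cannot be fulfilled strictly inside one of these blocks, because $11$ cannot start there. So the blocks form an accepting run.

The until subformula is shared by all $r$, and has size $O(s)$. The $k$ tests of the initial configuration differ only in the field that holds $r$, and a decoder performs them with $O(k)$ further gates. Take $E_r\triangleq\bigvee_\ell E_{\ell,r}$. ∎

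### 8.2 The contract

A player that spells a certificate may make detours while doing so. To prevent endless mutual accusations, a player gets credit only for exposed moves of players with a lower index. Let $F_0\triangleq\Phi$ and, for $1\le j\le n$,
$$F_j\triangleq\Diamond\Box(\mathit{choice}\rightarrow i<j)\;\vee\;\bigwedge_{r<k}\Box\Diamond\big(G_r\vee(i<j\wedge E_r)\big).\tag{3}$$
These formulae form a chain, because the first disjunct of $F_n$ is valid. By $(\ast)$, formula (3) also describes $F_0$ on plays from $C$.

**Proposition 9.** *After any finite path in $C$, player $j$ can ensure $F_{j+1}\rightarrow F_j$.*

*Proof.* Player $j$ works in stages, for $r=0,\dots,k-1$ cyclically. In stage $r$, it avoids $r$-detours until a player below $j$ makes one. From then on, it uses its choices to spell a certificate for that detour. The stage ends once the history shows that some move made during this stage started in $G_r$, or was an $r$-exposed move of a player below $j$. In particular, completing the certificate ends the stage.

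If every stage ends, then the second disjunct of $F_j$ holds. Otherwise, some stage $r$ lasts forever. Suppose that $F_{j+1}$ holds and $F_j$ does not.

⟨1⟩1. Player $j$ makes finitely many $r$-detours.

*Proof.* If it never starts spelling, then it makes none in this stage. If it starts, then it never finishes, so it has finitely many choices.

⟨1⟩2. The players above $j$ have finitely many choices.

*Proof.* In this stage, $G_r$ is not visited, and no move of a player below $j$ is $r$-exposed. By ⟨1⟩1, finitely many moves of $j$ are $r$-exposed. So the second disjunct of $F_{j+1}$ fails, and the first holds.

⟨1⟩3. The players below $j$ make no $r$-detour in this stage.

*Proof.* The first disjunct of $F_j$ fails. By ⟨1⟩2, player $j$ therefore has infinitely many choices. It would complete any certificate that it started.

⟨1⟩4. Q.E.D.

*Proof.* By ⟨1⟩1–⟨1⟩3, the play has finitely many $r$-detours. It eventually avoids $G_r$, a contradiction. ∎

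Propositions 8 and 9 give the third result.

**Theorem 3.** *From a description of a closed game as in Definition 1, a template gives, in time polynomial in $n$ and $s$, a recoverable LTL contract of size $O(ns)$ that mentions only the variables of the game.*

### 8.3 Nonexistence without the hypotheses

Theorem 3 assumes closure, and the predicates $\mathit{dflt}$ and $\mathit{choice}$. We now determine what it would take to drop either assumption. The result applies to all contracts without history variables, not only to templates.

**Proposition 10.**

PROVE:

(a) *Every closed game has a contract without history variables, of size polynomial in $n$, $m$, $k$ and the sizes of $\rho,G_0,\dots,G_{k-1}$ alone, if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

(b) *Every game has a recoverable contract without history variables, of size polynomial in $n$ and $s$, if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

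⟨1⟩1. The inclusions are sufficient.

*Proof.* In (a), the inclusion gives circuits of polynomial size for $\mathit{dflt}$ and $\mathit{choice}$, so Theorem 3 applies. In (b), it gives such circuits for $C$, and for a description of the closed game obtained by deleting the edges that leave $C$. Take the contract $(\varphi_j)$ of Theorem 3 for that game. Then the formulae
$$C\wedge\Box\neg(i=j\wedge C\wedge\bigcirc\neg C)\wedge(\Box C\rightarrow\varphi_j)$$
form a recoverable contract for the original game.

⟨1⟩2. DEFINE: Let $A$ be SAT in (a), and a PSPACE-complete language in (b). For each instance length, define a two-player game whose nodes store two instances $e_0,e_1$ that never change. Each player also has a variable that can hold the value *idle*.

- In (a), player $j$ can pass, or write a satisfying assignment of $e_j$. The goal is that some player holds a satisfying assignment of its instance. The set $C$ consists of the nodes with $e_0\in A$ or $e_1\in A$, so the game is closed.
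- In (b), while both players are idle, player $j$ can pass, or start a deterministic polynomial-space machine for $A$ on $e_j$. After a start, all moves are forced: that machine advances, and the other player passes. The goal is that a machine has accepted. The predicates $\mathit{dflt}$ and $\mathit{choice}$ have small circuits.

Let $\pi$ be the play that starts at a turn of player 0, in which both players are always idle. Let $(\varphi_0,\varphi_1)$ be a contract of polynomial size, of the stated kind.

⟨1⟩3. If $e_j\notin A$ and $e_{1-j}\in A$, then $\pi$ satisfies $\varphi_j$ and violates $\varphi_{1-j}$.

*Proof.* The nodes of $\pi$ are in $C$. Let player $j$ ensure $\varphi_j$, against an opponent that always passes. In (a), player $j$ can only pass, so the result is $\pi$.

In (b), suppose that player $j$ starts its machine after some prefix of $\pi$. By recoverability, player $1-j$ can ensure $\varphi_{1-j}$ after that prefix. All moves after the start are forced, so the resulting play satisfies both specifications. It misses the goal, a contradiction. So the result is again $\pi$.

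Thus $\pi$ satisfies $\varphi_j$. It misses the goal, so it violates $\varphi_{1-j}$.

⟨1⟩4. Q.E.D.

*Proof.* The play $\pi$ has period two, so a circuit of polynomial size evaluates $\varphi_0$ on it. Select $e_0$ if $\varphi_0$ fails, and $e_1$ otherwise. By ⟨1⟩3, the selected instance is in $A$ whenever either instance is.

We finish with Ko's argument [22]. Sort each pair before selecting, so that selection defines a tournament on the members of $A$ of the given length. Every tournament has a dominating set of logarithmic size. So there is a set $D$ of linearly many members, such that every other member is selected against some element of $D$. No nonmember is selected against an element of $D$. Hence $A\in\mathrm{P/poly}$. ∎

## References

[1] I. Filippidis and R. M. Murray, "Symbolic construction of GR(1) contracts for synchronous systems with full information," arXiv:1508.02705, 2015.

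[2] I. Filippidis and R. M. Murray, "Layering assume-guarantee contracts for hierarchical system design," *Proceedings of the IEEE*, 2018.

[3] N. Piterman, A. Pnueli, and Y. Sa'ar, "Synthesis of reactive(1) designs," *VMCAI*, 2006.

[4] K. Chatterjee, T. A. Henzinger, and B. Jobstmann, "Environment assumptions for synthesis," *CONCUR*, 2008.

[5] A. Anand, K. Mallik, S. P. Nayak, and A.-K. Schmuck, "Computing adequately permissive assumptions for synthesis," *TACAS*, 2023.

[6] A. Anand, S. P. Nayak, and A.-K. Schmuck, "Contract-based distributed synthesis in two-objective parity games," arXiv:2307.06212, 2023.

[7] R. Alur, S. Moarref, and U. Topcu, "Pattern-based refinement of assume-guarantee specifications in reactive synthesis," *TACAS*, 2015.

[8] Y. Narter, E. Zhao, and I. Incer, "Computing GR(1) assume-guarantee contracts," arXiv:2610.37534, 2026.

[9] G. Avni, T. A. Henzinger, K. Mallik, S. Sadhukhan, and K. S. Thejaswini, "Decoupled planning for multiple omega-regular objectives," arXiv:2605.13185, 2026.

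[10] N. Alon, B. Gunby, X. He, E. Shmaya, and E. Solan, "Identifying the deviator," arXiv:2203.03744, 2022.

[11] D. Berwanger and R. Ramanujam, "Deviator detection under imperfect monitoring," arXiv:1712.09686, 2017.

[12] C. Bäckström and P. Jonsson, "Algorithms and limits for compact plan representations," *Journal of Artificial Intelligence Research*, vol. 44, 2012.

[13] M. Abadi and L. Lamport, "The existence of refinement mappings," *Theoretical Computer Science*, vol. 82, 1991.

[14] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *Journal of Computer and System Sciences*, vol. 4, 1970.

[15] N. Immerman, "Nondeterministic space is closed under complementation," *SIAM Journal on Computing*, vol. 17, 1988.

[16] R. Szelepcsényi, "The method of forced enumeration for nondeterministic automata," *Acta Informatica*, vol. 26, 1988.

[17] A. P. Sistla and E. M. Clarke, "The complexity of propositional linear temporal logics," *Journal of the ACM*, vol. 32, 1985.

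[18] U. Feige and J. Kilian, "Making games short," *STOC*, 1997.

[19] B. W. Lampson, "A note on the confinement problem," *Communications of the ACM*, vol. 16, 1973.

[20] K. Wagner, "On ω-regular sets," *Information and Control*, vol. 43, 1979.

[21] N. Klarlund, "Progress measures, immediate determinacy, and a subset construction for tree automata," *Annals of Pure and Applied Logic*, vol. 69, 1994.

[22] K.-I Ko, "On self-reducibility and weak P-selectivity," *Journal of Computer and System Sciences*, vol. 26, 1983.
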